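\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\textsc{ReLU}}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{Minimum Width for Universal Approximation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep \relu{} networks are dense in $L^p(\R^{d_x},\R^{d_y})$ exactly when their width is at least $\max\{d_x+1,d_y\}$, by a theorem of Park, Yun, Lee, and Shin. The original proof and its later variants cut the input domain into cells and build separate networks to encode and decode them. We give a short, self-contained proof of the full theorem that uses a single construction twice. Clamping repeatedly between a convex and a concave function approximates the graph of any continuous map from an $n$-dimensional cube to $\R^k$ with width $n+k$. The cases $(n,k)=(d_x,1)$ and $(n,k)=(1,d_y-1)$ give the two terms of the formula. The matching lower bound follows from a maximum principle and the continuity of a determinant.
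\end{abstract}

\section{Introduction}\label{sec:intro}
A basic question about a neural network architecture is which functions it can approximate. For one hidden layer of unlimited width, the answer is classical: every continuous function on a compact set \citep{cybenko89,hornik89}. When the depth is unlimited and the width is fixed, universality holds only from some minimum width on. \citet{park21} determined this minimum for \relu{} networks in $L^p(\R^{d_x},\R^{d_y})$: it is $\max\{d_x+1,d_y\}$. The aim of this paper is to prove their theorem with as little machinery as possible.

\subsection{What is known so far?}\label{sec:known}
Table~\ref{tbl:summary} lists the constructions closest to ours.

\begin{table}[ht]
\centering\small
\caption{Constructions of narrow universal approximators. The activation is \relu{}, except in the row marked $\dag$, which concerns ``squashable'' activations.}\label{tbl:summary}
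\vspace{6pt}
\begin{tabular}{|l|l|l|p{3.6cm}|}
\hline
\textbf{Reference}&\textbf{Setting}&\textbf{Width}&\textbf{Method}\\
\hline\hline
\citet{hanin17}&uniform, compact&$d_x+d_y$&covering by small cones\\ \hline
\citet{park21}&$L^p$, $\R^{d_x}$&$\max\{d_x+1,d_y\}$&quantizer, memorizer, bit extraction\\ \hline
\citet{kim24}&$L^p$, compact&$\max\{d_x,d_y,2\}$&polytope cuts, memorizer, bit extraction\\ \hline
\citet{shin25}$^\dag$&$L^p$, compact&$\max\{d_x,d_y,2\}$&grid encoder, filling curve\\ \hline
\citet{hernandez26}&$L^p$, bounded&$\max\{d_x,d_y\}+1$&cell addresses, interpolation\\ \hline\hline
\textbf{This paper}&$L^p$, $\R^{d_x}$&$\max\{d_x+1,d_y\}$&one recursion, used twice\\ \hline
\end{tabular}
\end{table}

\paragraph{First bounds.}
\citet{lu17} placed the minimum width for $L^1(\R^{d_x},\R)$ between $d_x+1$ and $d_x+4$, and \citet{kidger20} showed that width $d_x+d_y+1$ suffices in $L^p(\R^{d_x},\R^{d_y})$. For uniform approximation on compact sets, \citet{hanin17a} used the fact that a layer can replace a stored value by its maximum with an affine function of the input. Writing a scalar target as a difference of convex functions, as \citet{goodfellow13} had done for maxout networks, he obtained width $d_x+3$. \citet{hanin17} reached width $d_x+d_y$. They clamp the stored value between pairs of affine functions, and enlarge a ball of good approximation by attaching one small cone at a time.

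\paragraph{Exact widths.}
\citet{park21} introduced the idea of passing all information through one scalar. Their network quantizes the input into a binary codeword, maps it to a memorized output codeword, and extracts the bits of the latter. On compact domains the minimum width is $\max\{d_x,d_y,2\}$. This was shown for leaky \relu{} by \citet{cai23} using neural ODEs and by \citet{rochau24} using codewords, and for \relu{} by \citet{kim24}, who keep the memorizer and decoder of \citet{park21}. \citet{shin25} cover further activations. Their decoder is a nearly space-filling curve, built by induction on the dimension, whose first coordinate is its parameter. Our curve in Section~\ref{sec:upper} has this last property too. \citet{hernandez26} give an explicit cellwise construction with bounds on depth and weights.

\paragraph{Lower bounds.}
\citet{park21} exclude width $d_x$ through a lemma of \citet{hanin17} on level sets, and width $d_y-1$ by observing that the output lies in a hyperplane and estimating the volume of a simplex. Another approach to width $d_x$ perturbs the hidden layers into injective maps \citep{johnson19,rochau24}. A maximum principle for networks of this width appears in \citet{beise20}.

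\paragraph{Where the length comes from.}
The \relu{} constructions for $L^p$ in Table~\ref{tbl:summary} all imitate a discontinuous map from cells to codewords. They therefore need a partition, a network that collapses the cells, a network that assigns their values, and control of an exceptional set between the cells. Reaching width $d_y$ rather than $d_y+1$ takes another construction, and the unbounded domain takes one more. In total, the upper bound of \citet{park21} rests on seven lemmas about networks (Lemmas 9--11 and 14--17 of the June 2020 arXiv version).

\subsection{Summary of results}
We prove both directions of the theorem for all $d_x,d_y\ge1$ and $p\in[1,\infty)$, without quoting any result about neural networks.
\begin{itemize}
\item The upper bound needs one lemma about networks, Lemma~\ref{lem:graph}. Its statement is implicit in \citet{hanin17}. We keep their idea of clamping on growing balls, but clamp between a convex and a concave function. This replaces their geometric argument by the recursion \eqref{eq:clamp}, which we have not seen elsewhere.
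\item Lemma~\ref{lem:factor} says that, up to a small $L^p$ error, all coordinates of the target are functions of its first coordinate. Two applications of Lemma~\ref{lem:graph} then give the upper bound. There is no grid, quantizer, bit extraction, or exceptional set.
\item For the lower bound, we combine the known ideas just described into two short arguments that require neither level sets nor volume estimates.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} present the lemmas and ideas behind its two directions, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:upper} and~\ref{app:lower} contain the complete proofs.

\section{Problem setup and notation}\label{sec:setup}
Let $\sigma(z):=\max\{z,0\}$. On vectors, $\sigma$, $\max$, $\min$, inequalities, convexity, and the addition of a scalar are all understood coordinate-wise. A \emph{network} is a map
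\begin{equation}\label{eq:net}
f=t_L\circ\sigma\circ t_{L-1}\circ\cdots\circ\sigma\circ t_1
\end{equation}
with affine $t_\ell:\R^{d_{\ell-1}}\to\R^{d_\ell}$. It has \emph{width $w$} if $d_1,\dots,d_{L-1}\le w$. Adding zero neurons makes all these dimensions equal to $w$ without changing $f$. Adjacent affine maps merge, so a composition of networks of width $w$ and affine maps is again a network of width $w$.

We write $|y|:=\max_i|y_i|$ for a vector $y$ and $\|f\|_p:=(\int\|f(x)\|_p^p\,dx)^{1/p}$ for a function $f$ on $\R^{d_x}$. We use two textbook density theorems. Polynomials are uniformly dense in the continuous functions on a cube (Weierstrass). For $1\le p<\infty$, the integrable simple functions and the compactly supported continuous functions are each dense in $L^p$ \citep[Theorems 3.13 and 3.14]{rudin87}.

\section{Minimum width for universal approximation}\label{sec:main}
\begin{theorem}[\citealp{park21}]\label{thm:main}
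Let $d_x,d_y\ge1$ and $1\le p<\infty$. Every $f^*\in L^p(\R^{d_x},\R^{d_y})$ is an $L^p$-limit of \relu{} networks of width $w$ if and only if $w\ge\max\{d_x+1,d_y\}$.
\end{theorem}
Our proof reads the formula as $\max\{d_x+1,\ 1+(d_y-1)\}$. One network stores the $d_x$ inputs while it computes the first output. A second network stores that output while it computes the other $d_y-1$.

\section{Tight upper bound on minimum width}\label{sec:upper}
\subsection{Clamping scheme for graphs}
\begin{lemma}\label{lem:graph}
Let $n\ge1$, $k\ge0$, $\mc Q=[-R,R]^n$, and let $g:\mc Q\to\R^k$ be continuous. For every $\delta>0$, some network of width $n+k$ agrees on $\mc Q$ with a map $x\mapsto(x,h(x))$ satisfying $|h-g|\le\delta$.
\end{lemma}
A network that stores $(x,h(x))$ can replace $h$ by its maximum with an affine function, and hence, approximately, with a convex function. In the same way it can take the minimum with a concave function. Suppose that $g$ is a polynomial and $C$ is large, and put
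\begin{equation}\label{eq:clamp}
r_j(x):=j\delta-C\|x\|_2^2,\qquad h_0:=0,\qquad
h_j:=\min\big\{\max\{h_{j-1},\,g-r_j\},\ g+r_j\big\}.
\end{equation}
Both operations are available, because $g-r_j$ is convex and $g+r_j$ is concave. Now follow a single point $x$. The first positive value of $r_j(x)$ is at most $\delta$, so that step brings $h_j(x)$ within $\delta$ of $g(x)$. Later steps clamp to larger intervals and leave the value alone. The details are in Appendix~\ref{app:graph}.

\subsection{Reduction to two graphs}
\begin{lemma}\label{lem:factor}
Let $f^*\in L^p(\R^{d_x},\R^{d_y})$ and $\varepsilon>0$. There are a compactly supported continuous $g:\R^{d_x}\to\R$ and a Lipschitz curve $\gamma:\R\to\R^{d_y}$ of the form $\gamma(z)=(z,\phi(z))$, with $\gamma(0)=0$, such that $\|f^*-\gamma\circ g\|_p<\varepsilon$.
\end{lemma}
The reason is that a simple function takes finitely many values, and after a small perturbation these are told apart by their first coordinates (Appendix~\ref{app:factor}).

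Lemma~\ref{lem:graph} approximates $g$ with width $d_x+1$. It approximates $\gamma$ with width $d_y$, since $\gamma$ is itself a graph. To control the error on all of $\R^{d_x}$, we clip the input to a cube and send small values of the intermediate scalar to zero. Neither step needs extra width (Appendix~\ref{app:assemble}).

\section{Tight lower bound on minimum width}\label{sec:lower}
Width $d_x$ fails because of the following maximum principle \citep[cf.][]{beise20}. We prove it in Appendix~\ref{app:max} by the perturbation method of \citet{johnson19}.
\begin{lemma}\label{lem:max}
If $f:\R^{d_x}\to\R^{d_y}$ is a network of width $d_x$ and $\mc B\subset\R^{d_x}$ is a closed ball, then $\max_{\mc B}|f|=\max_{\partial\mc B}|f|$.
\end{lemma}
A network in $L^p$ tends to zero at infinity, so at width $d_x$ it must vanish identically. Width $d_y-1$ fails because the coordinates of a network in $L^p$ are then linearly dependent, and linear dependence passes to limits. Appendix~\ref{app:lowerproof} gives both deductions.

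\section{Conclusion}\label{sec:conclusion}
The width $\max\{d_x+1,d_y\}$ is the cost of computing two graphs in succession, and one clamping recursion computes both. Since no exceptional set is discarded, the same argument gives the upper bound for every Borel measure that is finite on compact sets. Our proof is qualitative and concerns Theorem~\ref{thm:main} only. We have not addressed depth bounds, other activations, or the smaller width available on compact domains.

\begin{thebibliography}{99}\small
\bibitem[Beise and Dias Da Cruz(2020)]{beise20}
H.-P. Beise and S. Dias Da Cruz. Topological properties of basins of attraction and expressiveness of width bounded neural networks. arXiv:2011.04923, 2020.

\bibitem[Cai(2023)]{cai23}
Y. Cai. Achieve the minimum width of neural networks for universal approximation. In \emph{ICLR}, 2023.

\bibitem[Cybenko(1989)]{cybenko89}
G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

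\bibitem[Goodfellow et~al.(2013)]{goodfellow13}
I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, and Y. Bengio. Maxout networks. In \emph{ICML}, 2013.

\bibitem[Hanin(2017)]{hanin17a}
B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691, 2017.

\bibitem[Hanin and Sellke(2017)]{hanin17}
B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem[Hern\'andez and Zuazua(2026)]{hernandez26}
M. Hern\'andez and E. Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.

\bibitem[Hornik et~al.(1989)]{hornik89}
K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

\bibitem[Johnson(2019)]{johnson19}
J. Johnson. Deep, skinny neural networks are not universal approximators. In \emph{ICLR}, 2019.

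\bibitem[Kidger and Lyons(2020)]{kidger20}
P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In \emph{COLT}, 2020.

\bibitem[Kim et~al.(2024)]{kim24}
N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. In \emph{ICLR}, 2024.

\bibitem[Lu et~al.(2017)]{lu17}
Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang. The expressive power of neural networks: A view from the width. In \emph{NeurIPS}, 2017.

\bibitem[Park et~al.(2021)]{park21}
S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. In \emph{ICLR}, 2021. arXiv:2006.08859.

\bibitem[Rochau et~al.(2024)]{rochau24}
D. Rochau, R. Chan, and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.

\bibitem[Rudin(1987)]{rudin87}
W. Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

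\bibitem[Shin et~al.(2025)]{shin25}
J. Shin, N. Kim, G. Hwang, and S. Park. Minimum width for universal approximation using squashable activation functions. In \emph{ICML}, 2025.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Proofs for the upper bound}\label{app:upper}
\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:assemble}
By Lemma~\ref{lem:factor}, it suffices to approximate $\gamma\circ g$, with $g$ and $\gamma(z)=(z,\phi(z))$ as in that lemma. Let $\Lambda$ be a Lipschitz constant of $\gamma$. Choose $\mc Q=[-R,R]^{d_x}$ whose interior contains the support of $g$, and let $0<\delta\le1$. Define
\[
\pi(x):=R-\sigma\big(2R-\sigma(x+R)\big),\qquad
\tau(z):=\sigma(z-\delta)-\sigma(-z-\delta).
\]
The network $\pi$ has width $d_x$. It fixes $\mc Q$ pointwise and maps all other points to $\partial\mc Q$, so $g\circ\pi=g$. The network $\tau$ has width $2\le d_x+1$, vanishes on $[-\delta,\delta]$, and satisfies $|\tau(z)-z|\le\delta$.

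Lemma~\ref{lem:graph} with $(n,k)=(d_x,1)$ gives, after dropping the first $d_x$ outputs, a network $h$ of width $d_x+1$ with $|h-g|\le\delta$ on $\mc Q$. Hence $|h\circ\pi-g|\le\delta$ on $\R^{d_x}$. Thus $G:=\tau\circ h\circ\pi$ vanishes outside $\mc Q$, and $|G-g|\le2\delta$ everywhere.

Both $g$ and $G$ take values in $[-M,M]$, where $M:=\max|g|+2$. Lemma~\ref{lem:graph} with $(n,k)=(1,d_y-1)$, applied to $\phi$, gives a network $\Gamma$ of width $d_y$ with $|\Gamma-\gamma|\le\delta$ on $[-M,M]$. The network
\[
f:=\Gamma\circ G-\Gamma(0)
\]
has width $\max\{d_x+1,d_y\}$. Outside $\mc Q$, both $f$ and $\gamma\circ g$ vanish. On $\mc Q$,
\[
|f-\gamma\circ g|\le|\Gamma\circ G-\gamma\circ G|+|\gamma\circ G-\gamma\circ g|+|\Gamma(0)-\gamma(0)|\le(2+2\Lambda)\delta.
\]
Since $\mc Q$ and $\Lambda$ do not depend on $\delta$, we get $\|f-\gamma\circ g\|_p\to0$ as $\delta\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
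For $k=0$ take the identity, so assume $k\ge1$. Let $\mc G$ be the set of $h:\mc Q\to\R^k$ such that $x\mapsto(x,h(x))$ agrees on $\mc Q$ with a network of width $n+k$, and let $\overline{\mc G}$ be its uniform closure. Clearly $0\in\mc G$. By the Weierstrass theorem, it suffices to show that $\overline{\mc G}$ contains every polynomial map $g$.

For affine $a:\R^n\to\R^k$, $x\in\mc Q$, and $z\in\R^k$, we have $x=\sigma(x+R)-R$ and
\[
\max\{z,a(x)\}=a(x)+\sigma(z-a(x)),\qquad
\min\{z,a(x)\}=a(x)-\sigma(a(x)-z).
\]
So one more hidden layer of $n+k$ neurons turns $h\in\mc G$ into $\max\{h,a\}\in\mc G$ or $\min\{h,a\}\in\mc G$. Let $v:\R^n\to\R^k$ be a polynomial map that is convex on $\mc Q$. Its affine tangent map at a point of $\mc Q$ is at most $v$ on $\mc Q$ and equals $v$ at that point. By continuity and compactness, $v$ is a uniform limit on $\mc Q$ of maxima of finitely many affine maps. Since $\max$ and $\min$ preserve uniform convergence,
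\begin{equation}\label{eq:closed}
h\in\overline{\mc G}\quad\Longrightarrow\quad \max\{h,v\}\in\overline{\mc G}\ \text{ and }\ \min\{h,-v\}\in\overline{\mc G}.
\end{equation}

Now let $g$ be a polynomial map and $\delta>0$. The second derivatives of $g$ are bounded on $\mc Q$, so both maps $C\|x\|_2^2\pm g(x)$ are convex on $\mc Q$ for some $C>0$. Define $r_j$ and $h_j$ by \eqref{eq:clamp}. Then $g-r_j$ and $-(g+r_j)$ are convex on $\mc Q$, and \eqref{eq:closed} gives $h_j\in\overline{\mc G}$ for all $j$.

We claim that $|h_j(x)-g(x)|\le\delta$ whenever $r_j(x)>0$. For $j=0$ this is vacuous. If $j\ge1$ and $r_j(x)>0$, step $j$ clamps each coordinate of $h_{j-1}(x)-g(x)$ to $[-r_j(x),r_j(x)]$, so
\[
|h_j(x)-g(x)|=\min\big\{|h_{j-1}(x)-g(x)|,\ r_j(x)\big\}.
\]
Either $r_j(x)\le\delta$, or $r_{j-1}(x)>0$ and the induction hypothesis applies. This proves the claim. For large $j$ we have $r_j>0$ on all of $\mc Q$. As $\delta$ was arbitrary, $g\in\overline{\mc G}$. \qed

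\subsection{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
Choose $s=\sum_{i=1}^N y_i\mathbf 1_{\mc E_i}$ with $\|f^*-s\|_p<\varepsilon$, where the $\mc E_i$ are disjoint sets of finite measure. The strict inequality survives small changes of the vectors $y_i$, so we may assume that their first coordinates $c_i$ are distinct and nonzero. Piecewise linear interpolation of the other coordinates gives a Lipschitz curve $\gamma(z)=(z,\phi(z))$ with $\gamma(0)=0$ and $\gamma(c_i)=y_i$ for all $i$. (If $d_y=1$, then $\gamma$ is the identity.) Thus $s=\gamma\circ s_1$, where $s_1$ is the first coordinate of $s$. If $\Lambda$ is a Lipschitz constant of $\gamma$ for the $p$-norm, then
\[
\|f^*-\gamma\circ g\|_p\le\|f^*-s\|_p+\Lambda\|s_1-g\|_p<\varepsilon
\]
for any compactly supported continuous $g$ close enough to $s_1$ in $L^p$. \qed

\section{Proofs for the lower bound}\label{app:lower}
\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lowerproof}
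A network at finite distance from an $L^p$ function is itself in $L^p$. So let $f\in L^p(\R^{d_x},\R^{d_y})$ be a network of width $w$. We may assume that it has a hidden layer, since the only affine map in $L^p$ is zero.

\paragraph{Case $w\le d_x$.}
First, $f$ tends to zero at infinity. Otherwise, being Lipschitz, $|f|$ would exceed a positive constant on infinitely many disjoint balls of equal radius, contradicting $f\in L^p$. Lemma~\ref{lem:max}, applied to balls about the origin with radius tending to infinity, now gives $f=0$. Hence no nonzero target can be approximated.

\paragraph{Case $w<d_y$.}
Fix disjoint unit cubes $\mc E_1,\dots,\mc E_{d_y}\subset\R^{d_x}$ and define
\[
D(F):=\det\Big(\int_{\mc E_1}F,\ \dots,\ \int_{\mc E_{d_y}}F\Big),\qquad F\in L^p(\R^{d_x},\R^{d_y}).
\]
By H\"older's inequality, $D$ is continuous. Since $w<d_y$, some $a\ne0$ is orthogonal to the range of the linear part of $t_L$ in \eqref{eq:net}. The function $\langle a,f\rangle$ is then constant and in $L^p$, hence zero, and so $D(f)=0$. But $f^*:=(\mathbf 1_{\mc E_1},\dots,\mathbf 1_{\mc E_{d_y}})$ has $D(f^*)=1$, so it is not a limit of such networks. \qed

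\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}
Pad every hidden layer to $d_x$ neurons and write $f=t_L\circ H_0$. Let $H_\delta$ be obtained from $H_0$ by replacing each $t_\ell$ with $t_\ell+\delta\,\mathrm{id}$ and each $\sigma$ with $\sigma+\delta\,\mathrm{id}$. For all small $\delta>0$ these maps are homeomorphisms of $\R^{d_x}$, because a matrix has finitely many eigenvalues and $z\mapsto\sigma(z)+\delta z$ is an increasing bijection of $\R$. Hence $\mc K:=H_\delta(\mc B)$ is compact with boundary $H_\delta(\partial\mc B)$.

Every point of $\mc K$ lies on a segment with endpoints in $\partial\mc K$: take the first and last points of $\mc K$ on a line through it. Since $|t_L(\cdot)|$ is convex, it follows that
\[
\max_{\mc B}|t_L\circ H_\delta|=\max_{\partial\mc B}|t_L\circ H_\delta|.
\]
Finally, $H_\delta(x)$ is jointly continuous in $(\delta,x)$, so $t_L\circ H_\delta\to f$ uniformly on $\mc B$ as $\delta\to0$, and the equality passes to the limit. \qed

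\end{document}
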